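\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cR{\mathcal E_{\mathrm{rev}}}

\title{Which walks can sample an infinite random graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution of a stationary ergodic random graph can be estimated, and hypotheses about it tested, from a sample gathered along a simple random walk. This paper determines which other walks can take its place. For walks of finite order with local, positive transition probabilities, consistent estimation is possible if and only if, on every graph, the expected number of visits to every vertex is within a constant factor of that for the simple random walk. Otherwise two different distributions produce the same infinite record with probability arbitrarily close to~1, so that no reweighting or other correction can help. A second criterion settles the question for reversible (unimodular) graphs. As applications, the Metropolis--Hastings walk, the non-backtracking walk and all non-trivial node2vec walks are shown to fail on stationary graphs, while a one-parameter family of partially non-backtracking walks succeeds.
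\end{abstract}

\section{Introduction}
A very large graph is usually known only through a crawler, a program that moves from vertex to vertex and records what it sees. Crawlers are rarely left to choose their steps uniformly. They are steered away from vertices of high degree, discouraged from turning back, or drawn towards content of some kind. The resulting bias is supposed to be harmless: since the rule is known, one can correct for it afterwards.

On a finite graph this is true in the limit, because the crawler eventually sees everything. The same goes for a time series: one may read it in any order, and a reader who keeps advancing still sees longer and longer segments. An infinite graph is different. The crawler sees only a thin part of it, and its rule decides which part. Reweighting can correct for what is seen too rarely, but {\em it cannot correct for what is never seen}.

A general setting for statistics on infinite graphs was proposed by \citet{Ryabko17}, who assumes only that the graph is stationary and ergodic in the sense of \citet{BC12}. The simple random walk has two roles there: it defines stationarity, and it collects the sample. The first role belongs to the model, but the second is a matter of choice. We ask which other walks could collect the sample. This gives a precise form to one part of the problem of admissible samples, raised in general terms at the end of \citep{Ryabko17}.

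We answer the question for all walks of finite order whose transition probabilities are local and positive. Such a walk permits consistent estimation if and only if its Green function is comparable to that of the simple random walk, uniformly over all graphs (Theorem~\ref{th:main}). In that case every hypothesis that can be tested with the simple random walk remains testable. In the opposite case the walk has a blind spot, which defeats all estimators and persists even if the walk may look to distance $o(n)$ at time $n$. For reversible graphs the same dichotomy holds with a weaker condition: the equilibrium of the walk on finite graphs has to be comparable to the uniform distribution (Theorem~\ref{th:rev}).

The first condition is restrictive. A memoryless walk that satisfies it coincides with the simple random walk on all trees with degrees at least~3. Memory leaves some room: the probability of turning back may be reduced, but only by a specific function of the degree. We also show that the second sampler of \citep{Ryabko17}, the walk down a tree, fails on general stationary trees.

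\medskip\noindent{\bf Related work: graph sampling and harmonic measure.}
Metropolis--Hastings and non-backtracking crawlers are studied on finite graphs by \citet{Gjoka10} and \citet{Lee12}. For node2vec \citep{GL16}, stationary distributions and recurrence are studied by \citet{MM20} and \citet{Avena26}. \citet{Orbanz17} considers what general subsampling algorithms can distinguish. On unimodular graphs, Theorem~4.1 of \citet{AL07} makes a walk stationary when it comes with a suitable equivariant invariant measure. This is the closest positive result, and it covers walks given by local conductances on reversible graphs. We know of no earlier necessary condition, and of no result for non-reversible stationary graphs.

Our negative results rest on the singularity of different measures on the rays of a tree, a phenomenon familiar from \citet{LPP95}. On hyperbolic groups, \citet{BHM11} relate equivalence of boundary measures to comparison of the Green metric with other metrics. Here the graph is not fixed, and the conclusion concerns all estimators. Trapping a walk along a one-ended tree, as in Theorem~\ref{th:rev}, is an idea used for random environments by \citet{BZZ06}. Other borrowed arguments are credited where they occur.

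\section{Setup: Networks and crawlers}\label{s:setup}
A {\em network} is a connected simple undirected graph with at least two vertices and degrees at most $M$, whose vertices carry marks from a finite set containing $0$ and $1$. The bound $M\ge3$ and the set of marks are fixed. Write $B(v,r)$ for the induced ball of radius $r$ around $v$. Rooted networks $(G,o)$, taken up to isomorphism, form a compact space. Its Borel sets are generated by the countably many {\em cylinders}, each of which prescribes a ball around the root.

Let $O_0=o,O_1,\dots$ be the simple random walk. A distribution $\mu$ of $(G,o)$ is {\em stationary} if $(G,O_1)$ has distribution $\mu$ too. It is {\em ergodic} if the shift along the walk is ergodic, and {\em reversible} if $(G,O_0,O_1)$ and $(G,O_1,O_0)$ have the same distribution. Denote by $\cE$ the set of stationary ergodic distributions on infinite networks, and by $\cR$ the set of its reversible members.

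Call a positive function $m$ on the vertices {\em invariant} if $m(v)=\sum_{w\sim v}m(w)/\deg w$ for all $v$, that is, if $m/\deg$ is harmonic. The next lemma is a form of the Radon--Nikodym cocycle of \citet[Section~4]{BC12}.

\begin{lemma}\label{l:mod}
For stationary $\mu$ there is a Borel function $m(v)=m(G,o,v)$ such that, for all Borel $f\ge0$ on doubly rooted networks,
\begin{equation}\label{eq:mtp}
\E\sum_v f(G,v,o)=\E\sum_v f(G,o,v)\,m(v).
\end{equation}
Almost surely $m(o)=1$ and $m$ is invariant. If $\mu$ is reversible then $m(v)=\deg v/\deg o$.
\end{lemma}
\begin{proof}
If a.s.\ $f(G,o,v)=0$ for all $v$, then by stationarity the same holds with $O_n$ in place of $o$, and hence with any vertex in place of $o$. So $m$ exists by the Radon--Nikodym theorem. Functions $f$ supported on the diagonal give $m(o)=1$. Applying \eqref{eq:mtp} to $\tilde f(G,a,b)=\sum_{v\sim b}f(G,a,v)/\deg b$, and then using stationarity, we get
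\[
\E\sum_v f(G,o,v)\sum_{w\sim v}\frac{m(w)}{\deg w}=\E\sum_w f(G,w,O_1)=\E\sum_w f(G,w,o).
\]
Comparison with \eqref{eq:mtp} gives the invariance equation, and positivity follows from connectedness. The last statement expresses the fact that reversible distributions are the unimodular ones biased by the degree \citep[Proposition~2.5]{BC12}.
\end{proof}

\begin{definition}[crawler]
A {\em crawler} $Q$ of order $\ell\ge0$ and range $R\ge\max(\ell,1)$ is a Markov chain defined on every network as follows. Its states are walks $\xi=(v_0,\dots,v_\ell)$, and we say that $\xi$ is {\em at} $v_\ell$. For each neighbour $w$ of $v_\ell$, the chain moves to $(v_1,\dots,v_\ell,w)$ with a positive probability that depends only on the isomorphism class of $B(v_\ell,R)$ with $\xi$ and $w$ distinguished.
\end{definition}

The rule may use the marks. There are finitely many such classes, so all these probabilities are at least some $\epsilon_0>0$. Write $\xi_n$ for the state and $X_n$ for the position at time $n$. Let $Q_\xi$ be the law of the crawler started from $\xi$, and $Q_u$ its law when started from a uniformly chosen state at $u$. The {\em Green function} $g_Q(u,v)\in(0,\infty]$ is the expected number of visits to $v$ under $Q_u$. Either argument may also be a state. The simple random walk is itself a crawler, denoted $P$.

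We write $a\asymp b$ if $b/C\le a\le Cb$ for a constant $C$ that may depend on the crawler but {\em not on the network}. ``Bounded'' has the same meaning. Any state leads to any other state at bounded distance in a bounded number of steps, with probability bounded below. Hence we have the Harnack inequality
\begin{equation}\label{eq:har}
g_Q(\xi,\eta)\asymp g_Q(u,v)\quad\text{if $\xi$ and $\eta$ are at bounded distance from $u$ and $v$ respectively.}
\end{equation}
For the same reason, a $Q$-invariant measure gives comparable masses to nearby states.

For a finite set of vertices $W$ and a shift-invariant event $E$ let
\[
\Phi_W(E):=\sum_{\eta\text{ at }W}Q_\eta(E\text{, and }X_n\notin W\text{ for all }n\ge1),
\]
and write $\Phi_W$ when $E$ is the sure event. Suppose that the crawler is transient, that $W$ has bounded diameter and that $w\in W$. Decomposing according to the last visit to $W$ and using \eqref{eq:har}, we obtain
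\begin{equation}\label{eq:exit}
Q_u(E\text{, and $W$ is visited})\asymp g_Q(u,w)\,\Phi_W(E).
\end{equation}

To {\em open a port} at $u$ is to subdivide an edge at $u$ by a new vertex $z$ with mark $0$, to which another network can then be joined by an edge. Let $W_u$ be the ball $B(u,R+2)$ of the old network, together with $z$ once the port is opened. States and moves at distance $R+2$ or more from $u$ are unaffected. Thus opening a port changes neither the law of the crawler until it enters $W_u$, nor the law of its excursions from $W_u$ into the old network.

A {\em binary tree} is an infinite rooted tree with two children per vertex and all marks $0$. It is always attached by a single edge at its root, which has depth~1. A network is {\em tree-ended} if it consists of a finite connected {\em core} with one or more binary trees attached. The core can be enlarged to contain any given finite set, by splitting trees into subtrees. A walk {\em ends} in a set if it stays there from some time on.

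\begin{lemma}\label{l:tree}
From any state at depth $t$ in an attached binary tree, the crawler ever leaves the tree with probability at most $\delta(t)$, where $\delta(t)\to0$ depends only on the crawler. On a tree-ended network the crawler is transient, and $g_Q(u,v)\to0$ as $v\to\infty$.
\end{lemma}
\begin{proof}
Consider first the 3-regular tree with marks $0$. The non-amenable group $\Z_2*\Z_2*\Z_2$ acts simply transitively on its vertices, and so freely on states. Watched on one orbit of states, the crawler is an irreducible random walk on this group. Let $\nu$ be the step distribution averaged with the point mass at the identity, which only doubles the Green function. By \citet{Kesten59}, a symmetric probability measure whose support generates a non-amenable group has convolution norm less than~1 on $\ell^2$. This applies to the convolution of $\nu$ with its reflection, so $\nu$ has norm less than~1 as well. The Green function is therefore square summable, and by \eqref{eq:har} $g_Q(u,v)\to0$ as the distance from $u$ to $v$ grows.

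In an attached tree, the crawler moves as on the 3-regular tree at all depths greater than $R$. To leave, it must visit its ancestor at depth $R+1$. This gives the first claim, and transience follows. Finally, on a tree-ended network the expected number of excursions below depth $R+1$ is finite, and the expected number of visits to $v$ in each of them tends to $0$ as $v\to\infty$.
\end{proof}

In particular, a crawler at bounded distance from a binary tree has probability bounded below of going straight into it and staying there. This lets us approximate any infinite network by tree-ended ones.

\begin{lemma}\label{l:trunc}
Let $u,v$ be vertices of an infinite network $G$. Let $G_N$ be the ball $B(u,N)$ with a binary tree attached in place of each edge that leaves it. Then the Green functions satisfy $g_Q^{G_N}(u,v)\to g_Q^G(u,v)$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of core vertices of $G_N$ within distance $R$ of a tree. In the rest of the core the crawler moves as in $G$, and the distance from $\{u,v\}$ to $Z$ tends to infinity. So $\liminf g_Q^{G_N}(u,v)\ge g^G_Q(u,v)$, and we may assume that $\psi(w):=g^G_Q(w,v)$ is finite.

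Start the crawler on $G_N$ from a state $\xi$ at $u$ or $v$. Let $Y_1,Y_2,\dots$ be its positions at successive visits to $Z$, with $\psi(Y_i):=0$ if there is no $i$th visit. By \eqref{eq:har}, $\E\psi(Y_1)$ is comparable to the expected number of visits to $v$ in $G$ after the first visit to $Z$. Hence $\E\psi(Y_1)\to0$.

From $Y_i$ the crawler either steps within $Z$, or enters a tree and can come back only to $Y_i$, or moves as in $G$ until its next visit to $Z$. In the last case $g^G_Q(\xi_n,v)$ is a supermartingale until that visit. So there is a bounded $C\ge1$ such that, given the past, both the expectation of $\psi(Y_{i+1})$ and the probability of visiting $v$ before the next visit to $Z$ are at most $C\psi(Y_i)$. Enlarging $C$, the expected total number of visits to $Z$ is at most $C$, by Lemma~\ref{l:tree}. Let $\beta_N$ be the largest probability, over our choices of $\xi$, of visiting $v$ after $Z$. For every $J$ we get
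\[
\beta_N\le C/J+JC^J\max_\xi\E\psi(Y_1),
\]
so that $\beta_N\to0$. Finally, $g_Q^{G_N}(\xi,v)\le g_Q^G(\xi,v)+\beta_N\max_{\eta\text{ at }v}g_Q^{G_N}(\eta,v)$. The maximum is finite by Lemma~\ref{l:tree}, and taking $\xi$ at $v$ shows that it is $O(1)$ as $N\to\infty$. Taking $\xi$ at $u$ completes the proof.
\end{proof}

\section{Sampling, estimation}\label{s:samp}
Fix radii $k(n)\ge R$ with $k(n)=o(n)$. The {\em record} at time $n$ is the isomorphism class of the subnetwork induced on $\bigcup_{i\le n}B(X_i,k(i))$, with $\xi_0,\dots,\xi_n$ distinguished. The choice $k\equiv R$, where the crawler records only what it needs in order to move, is allowed.

There is one difference with \citep{Ryabko17}. There the neighbourhoods of all previously visited vertices, including the root, are enlarged as $n$ grows. Those samples exhaust the network, so in the limit the walk is immaterial. The same would happen here with $k(n)=2n$. Our definition makes the walk responsible for what is seen.

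Say that the crawler {\em matches} a function $m$ if there is a $Q$-invariant measure $m_Q$ on states such that $m_Q(\xi)\asymp m(v)$ whenever $\xi$ is at $v$. A function of $(G,o)$ is {\em local} if it depends only on a ball of some fixed radius around $o$.

\begin{proposition}\label{p:transfer}
Let $\cC\subset\cE$. Suppose that for every $\mu\in\cC$ the crawler a.s.\ matches the function $m$ of Lemma~\ref{l:mod}, with constants that do not depend on $\mu$. Then there is a constant $C$ with the following property. For any local functions $\phi_1,\phi_2,\dots$ with values in $[0,1]$ there are functions $T_n\ge0$ of the record such that, for every $\mu\in\cC$,
\begin{itemize}
\item[(a)] $\E T_n\le C\sup_j\int\phi_j\,d\mu$ for all $n$;
\item[(b)] if $\phi_j$ converges $\mu$-a.e.\ to a constant $c$, then $T_n\to c$ almost surely.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\lambda_n$ be the distribution of $(G,\xi_n)$. For $\psi\ge0$, apply \eqref{eq:mtp} to
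$f(G,a,b)=\sum_{\xi\text{ at }a}Q_b(\xi_n=\xi)\psi(G,\xi)$. This gives
\[
\int\psi\,d\lambda_n=\E\sum_{\xi\text{ at }o}\psi(G,\xi)\sum_v m(v)\,Q_v(\xi_n=\xi).
\]
The inner sum is comparable to $(m_QQ^n)(\xi)=m_Q(\xi)\asymp m(o)=1$. Hence $\lambda_n\asymp\lambda_0$, uniformly in $n$. The chain $(G,\xi_n)$ has continuous transition probabilities on a compact space. So any limit point $\lambda$ of the Ces\`aro averages of $\lambda_n$ is stationary for it, and $\lambda\asymp\lambda_0$.

We next use an argument of \citet{Breiman57}. Under the assumption of (b), put $\psi_J=\sup_{j\ge J}|\phi_j-c|$. For the chain started from $\lambda$, the time averages of $\psi_J(G,X_i)$ converge a.s., and their limit has mean at most $C\int\psi_J\,d\mu$. This tends to $0$ as $J\to\infty$. Therefore, almost surely,
\begin{equation}\label{eq:avg}
\frac1N\sum_{i<N}\phi_j(G,X_i)\to c\quad\text{as }N,j\to\infty.
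\end{equation}
Since $\lambda_0\asymp\lambda$, this also holds for the chain started from $\lambda_0$.

The terms of \eqref{eq:avg} need not be visible in the record, so we estimate them by importance sampling. Let $\phi_j$ depend on a ball of radius $r_j\ge1$. A {\em tour} from $v$ is a depth-first traversal of the tree of all walks of length at most $r_j$ from $v$, with branches taken in uniformly random order. It visits all of $B(v,r_j)$ in at most $t_j:=2(M+\dots+M^{r_j})$ steps. Let $\Lambda_i$ be the likelihood ratio of the tour to the crawler, evaluated on the steps after time $i$ until the tour is complete. It is $0$ if these steps do not form a tour. Every tour is possible for the crawler, so
\[
\E(\Lambda_i\mid G,\xi_0,\dots,\xi_i)=1,\qquad 0\le\Lambda_i\le\epsilon_0^{-t_j}.
\]
Moreover, $\Lambda_i\phi_j(G,X_i)$ is a function of the record at time $i+t_j$.

Let $j=j(n)$ be the largest $j\le n$ with $t_j\epsilon_0^{-t_j}\le n^{1/4}$, let $N=n-t_j$, and put
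\[
T_n:=\frac1N\sum_{i<N}\Lambda_i\,\phi_j(G,X_i).
\]
Set $T_n=0$ if there is no such $j$. Statement (a) follows from $\lambda_i\asymp\lambda_0$. Along each residue class modulo $t_j$, the variables $(\Lambda_i-1)\phi_j(G,X_i)$ are martingale differences bounded by $\epsilon_0^{-t_j}$. By Azuma's inequality, for large $n$ the probability that $T_n$ differs from the average in \eqref{eq:avg} by more than $\epsilon$ is at most $2n\exp(-\epsilon^2\sqrt n/8)$. The Borel--Cantelli lemma gives (b).
\end{proof}

\section{Consistency and two criteria}\label{s:main}
As in \citep{Ryabko17}, a test of $H_0$ against $H_1$ is {\em consistent} if, for every level $\alpha\in(0,1)$, it rejects with probability at most $\alpha$ at every sample size under $H_0$, and a.s.\ rejects from some time on under $H_1$.

\begin{definition}[consistent and blind crawlers]
A crawler is {\em consistent} on $\cC\subset\cE$ if there are functions $\hat\mu_n(F)$ of the record that converge in probability to $\mu(F)$, for every cylinder $F$ and every $\mu\in\cC$. It is {\em blind} on $\cC$ if for every $\epsilon>0$ there are distinct $\mu,\mu'\in\cC$ and a coupling under which, with probability at least $1-\epsilon$, their records coincide at all times.
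\end{definition}

A blind crawler is not consistent. It does not even admit a consistent test of $\{\mu\}$ against $\{\mu'\}$.

\begin{theorem}[Criterion for stationary networks]\label{th:main}
For any crawler $Q$ the following are equivalent.
\begin{itemize}
\item[(i)] $Q$ is consistent on $\cE$.
\item[(ii)] There are estimates based on the record that converge almost surely for all $\mu\in\cE$. Moreover, any $H_0,H_1\subset\cE$ that admit a consistent test from the samples of \citep{Ryabko17} admit one from the record.
\item[(iii)] There is a constant $C$ such that $g_P(u,v)/C\le g_Q(u,v)\le Cg_P(u,v)$ for all vertices $u,v$ of all infinite networks.
\end{itemize}
If these statements fail, then $Q$ is blind on $\cE$.
\end{theorem}

Clearly (ii) implies (i), and (i) excludes blindness. It is thus enough to show that (iii) implies (ii), and that a crawler which is not blind satisfies (iii).

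\begin{proof}[Proof that (iii) implies (ii)]
We first show that $Q$ matches every invariant $m$ on every infinite network. The passage from comparable Green functions to comparable positive solutions is classical for elliptic operators, see \citep{Pinchover88}.

Suppose that the simple random walk is transient. Let $H=m/\deg$, let $\tau$ be the hitting time of $B(o,N)$, and put $H_N(v)=\E_v[H(O_\tau);\tau<\infty]$. Then $H_N\le H$, with equality on the ball. So $a:=H_N-PH_N$ is non-negative and supported on the sphere of radius $N$. By transience $P^tH_N\to0$, whence $H_N=\sum_z g_P(\cdot,z)a(z)$. By reversibility,
\[
m(v)=\sum_z a(z)\deg(z)\,g_P(z,v)\qquad\text{for }v\in B(o,N).
\]
The measure $\eta\mapsto\sum_z a(z)\deg(z)g_Q(z,\eta)$ satisfies the $Q$-invariance equation off the sphere. By (iii) and \eqref{eq:har} it is comparable to $m$ on the ball. A subsequential limit as $N\to\infty$ is the required $m_Q$.

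If the simple random walk is recurrent, then $m$ is a multiple of the degree. Open a port $z$ far outside $B(o,N)$ and attach a binary tree to it. From every old vertex $v$ the walk hits $z$ almost surely, so in the new network $g_P(z,v)=\deg(v)g_P(z,z)/3$. Thus $m$ is a multiple of $g_P(z,\cdot)$ on the old vertices, and we conclude as before.

Proposition~\ref{p:transfer} now applies. For a cylinder $F$ take $\phi_j(G,v)=\frac1j\sum_{t<j}P_v((G,O_t)\in F)$. By the ergodic theorem $\phi_j\to\mu(F)$ a.e., so $\hat\mu_n(F):=\min(T_n,1)$ converges to $\mu(F)$ a.s. Given a consistent test based on the simple random walk, let $\phi_j(G,v)$ be the probability that it rejects at level $\alpha/(2C)$ on the sample of size $j$ started at $v$, where $C$ comes from the proposition. Reject if $T_n>1/2$. By (a) and Markov's inequality this test has level $\alpha$. Under $H_1$ we have $\phi_j\to1$ a.e., so by (b) the test eventually rejects.
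\end{proof}

\subsection*{Trees of blocks}
For the converse, we repeat a finite network on which the two walks disagree. The crawler then makes a long series of atypical choices, and its location remembers them.

A {\em block} is a finite network $K$ with an {\em entrance} $z$, marked $0$, and a set $A$ of at least two {\em exits}. Hang a copy of $K$ from each exit by an edge to its entrance, and continue indefinitely. We always choose $K$ so that the resulting degrees are at most $M$. For $\omega\in A^\N$, let $T(\omega)$ be the network obtained by also continuing upwards: the base block hangs from exit $\omega_1$ of its parent, which hangs from exit $\omega_2$ of its own parent, and so on, every exit carrying a full subtree. Each vertex has a {\em description} $(\omega',x)\in A^\N\times K$, consisting of the ancestry of its block and its place in that block. The {\em subtree} of a block consists of the block and everything below it.

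Let $*$ be the vertex from which the base block hangs. For $v$ in the subtree of the base block, let $h(v)$ be the probability that the simple random walk from $v$ ever reaches $*$. Put $p(a):=h(a)$ for $a\in A$.

\begin{lemma}\label{l:blocks}
Start the simple random walk outside the subtree of a block, and condition it to end in that subtree. Then it ends below the exit $a$ of that block with probability $p(a)$. In particular, $p$ is a probability vector. The probability measure
\[
\pi(d\omega,x)\propto\deg(x)\,h(x)\,p^{\N}(d\omega)
\]
is stationary and ergodic for the chain of descriptions of the simple random walk.
\end{lemma}
\begin{proof}
The subtree contains a binary tree with edges subdivided into paths of length at most $|K|$, so it is transient and $h(z)<1$. By reversibility, the expected number of visits to $a$ from $z$ before hitting $*$ is $\deg(a)h(a)$. Decomposing at the last visit to $a$, the walk from $z$ avoids $*$ and ends below $a$ with probability $h(a)(1-h(z))$. These probabilities sum to $1-h(z)$. Decomposing at the last visit to $*$ gives the first claim.

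Up to normalization, $\pi$ sends mass of density $h(x)$ with respect to $p^\N$ along each edge out of $(\omega,x)$. An exit $a$ receives from its child the density $p(a)h(z)$, which is the value of $h$ at the entrance of that child. The entrance receives from the parent the density $h(\omega_1)/p(\omega_1)=1$, which is the value of $h$ at $*$. Stationarity is therefore exactly the harmonicity of $h$. A function that is a.s.\ unchanged by a step of the chain does not depend on $x$ and is invariant under the shift of $\omega$. So it is a.s.\ constant, which proves ergodicity.
\end{proof}

The network $T(\omega)$ rooted at $x$ thus has a distribution $\mu\in\cE$ under $\pi$. The next lemma does not use positivity of the transition probabilities.

\begin{lemma}[blind spot]\label{l:blind}
Let $A_1\subset A$ and $c,\kappa>0$. Suppose that, for the crawler started from $\pi$, there is a.s.\ a sequence of blocks $b_0,b_1,\dots$, with $b_i$ hanging from exit $a_i$ of $b_{i-1}$, such that for all large $n$:
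\begin{itemize}
\item[(a)] $X_n$ is in the subtree of $b_{\lfloor cn\rfloor}$;
\item[(b)] the frequency of $A_1$ among $a_1,\dots,a_n$ differs from $p(A_1)$ by at least $\kappa$.
\end{itemize}
Then the crawler is blind on $\cE$.
\end{lemma}
\begin{proof}
Put $s=\lfloor cn/2\rfloor$. Let $U_n$ be the set of those $\omega$ whose first $2n$ letters contain $s$ consecutive ones among which the frequency of $A_1$ differs from $p(A_1)$ by at least $\kappa$. For large $n$, since $k(n)=o(n)$, every vertex of $B(X_n,k(n))$ is in the subtree of $b_s$ and at most $2n$ generations below $b_0$. Its ancestry then belongs to $U_n$. On the other hand, Hoeffding's inequality gives $p^\N(U_n)\le4n e^{-2\kappa^2s}$. So for large $n_0$ the set
\[
D:=\Big\{(\omega,z):\ \omega\notin\bigcup_{n\ge n_0}U_n\Big\}
\]
has positive measure, while a.s.\ only finitely many vertices with description in $D$ are ever recorded.

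As $\pi$ has no atoms, there are decreasing sets $D_i\subset D$ of positive measure with empty intersection. For large $i$, the probability of ever recording a vertex with description in $D_i$ is less than $\epsilon$. Change the mark from $0$ to $1$ at all such vertices, and let $\mu'$ be the distribution of the resulting rooted network. It is a factor of the same ergodic chain, so $\mu'\in\cE$. It differs from $\mu$ because the root is more likely to have mark~$1$. Since $k(n)\ge R$, the two crawlers can be given the same moves until a changed vertex is recorded.
\end{proof}

\begin{proof}[Proof that a crawler which is not blind satisfies (iii)]
For a set $I$ of trees of a tree-ended network $\Gamma$, let $E_I$ be the event that the walk ends in one of them. We first prove that
\begin{equation}\label{eq:ends}
Q_u(E_I)\asymp P_u(E_I)\qquad\text{for all $\Gamma$, $u$ and $I$.}
\end{equation}

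\emph{Step 1: the block.} Fix $\Gamma$, $u$ and a non-empty $I$, and enlarge the core to contain $W_u$. Open a port $z$ at $u$, and cut all trees at a large depth $L$. This gives a block with entrance $z$, whose exits are the vertices at depth $L$. Let $A_1$ consist of the exits in the trees of $I$. Call the vertices at depth at least $L-R$ the {\em bottom} of the block. Steps 2 and 3 apply to any crawler, and so to $P$ as well as to $Q$.

\emph{Step 2: the crawler descends.} From any state in the bottom of a block, the crawler can go straight into a child, cross its core, and descend one of its trees to the bottom without returning. By Lemma~\ref{l:tree}, the probability of this has a positive lower bound that depends on $\Gamma$ but not on $L$. So the expected number of visits to the bottom of the block, before the bottom of a child is reached, is at most some $C_\Gamma$. Each visit starts an excursion to the core with probability at most $\delta(L-R)$. Hence the core is reached before the bottom of any child with probability at most $\delta':=C_\Gamma\delta(L-R)$. Take $L$ so large that $\delta'\le1/4$.

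Let $\theta_t$ be the largest probability of reaching the core of a block within $t$ steps from a state in its bottom. From the bottom of a child, this requires reaching the core of the child, and then passing from the bottom of the block to its core. Thus $\theta_0=0$ and $\theta_t\le\delta'+\theta_{t-1}^2$, which gives
\begin{equation}\label{eq:back}
\theta_t\le2\delta'\quad\text{for all }t.
\end{equation}
Consider also the successive distinct bottoms visited. Given the past, the next one belongs to a child with probability at least $3/4$, and otherwise to the parent. The times between these changes have uniformly exponential tails, since the block is finite. So the generation of $X_n$ a.s.\ grows at least linearly, at a deterministic rate. This gives condition (a) of Lemma~\ref{l:blind}, and we may take $b_0$ so that the starting vertex is outside its subtree.

\emph{Step 3: the choice of exits.} Let $b$ be a block whose subtree does not contain the starting vertex, and let $W$ be its copy of $W_u$. Let $E$ be the event of ending in the subtree of $b$, and $E_1$ that of ending below one of the exits $A_1$ of $b$. Both events imply a visit to $W$. By \eqref{eq:exit},
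\[
Q(E_1\mid E)\asymp\Phi_W(E_1)/\Phi_W(E).
\]
The trajectories counted on the right never pass through the entrance of $b$, so they move as in $\Gamma$ until they reach the bottom of $b$. By \eqref{eq:back} and Lemma~\ref{l:tree}, the probability that they then return to the core tends to $0$ as $L\to\infty$, both here and in $\Gamma$. So the ratio converges to $\Phi_{W_u}(E_I)/\Phi_{W_u}$, computed in $\Gamma$. By \eqref{eq:exit} again, this limit is comparable to $Q_u(E_I)>0$. For large $L$ we conclude, using Lemma~\ref{l:blocks} in the case of $P$, that
\[
Q(E_1\mid E)\asymp Q_u(E_I),\qquad p(A_1)\asymp P_u(E_I),
\]
with constants independent of $\Gamma$, $u$, $I$ and $b$.

Suppose that \eqref{eq:ends} fails. Then we can choose $\Gamma,u,I$ and $L$ so that $Q(E_1\mid E)\ge2p(A_1)$ for all such $b$, or so that $Q(E_1\mid E)\le p(A_1)/2$ for all such $b$. On the event of ending in the subtree of a given $b_0$, these are the conditional probabilities of $a_i\in A_1$ given $a_1,\dots,a_{i-1}$. There are countably many choices of $b_0$. So the strong law for bounded martingale differences gives condition (b) of Lemma~\ref{l:blind} with $\kappa=p(A_1)/4$, and the crawler is blind. This proves \eqref{eq:ends}.

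\emph{Step 4: from exits to Green functions.} Let $u,v$ be vertices of a tree-ended network $\Gamma$. Open a port at $v$ and attach a new binary tree to it. Primes will refer to the resulting tree-ended network, and $\Phi_{W_v}$ to $\Gamma$. Once in $W_v$, the crawler ends in the new tree with probability bounded below. In particular $g'_Q(v,v)\asymp1$. Hence \eqref{eq:exit} gives
\begin{align*}
Q'_u(\text{end in the new tree})&\asymp Q_u(W_v\text{ is visited})\asymp g_Q(u,v)\,\Phi_{W_v},\\
Q'_v(\text{end in an old tree})&\asymp g'_Q(v,v)\,\Phi_{W_v}\asymp\Phi_{W_v}.
\end{align*}
So $g_Q(u,v)$ is comparable to the ratio of the two left-hand sides, and the same holds for $P$. By \eqref{eq:ends}, $g_Q\asymp g_P$ on tree-ended networks. Lemma~\ref{l:trunc} extends this to all infinite networks.
\end{proof}

\subsection*{Reversible networks}
Local limits of finite graphs give reversible distributions, so it is natural to ask what happens if the class is reduced to $\cR$. On a finite network a crawler is irreducible. Call the stationary distribution of its position its {\em equilibrium}.

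\begin{theorem}[Criterion for reversible networks]\label{th:rev}
Statements (i) and (ii) of Theorem~\ref{th:main}, with $\cR$ in place of $\cE$, are each equivalent to the following.
\begin{itemize}
\item[(iii$'$)] There is a constant $C$ such that, on every finite network, the equilibrium $\sigma$ satisfies $\sigma(v)\le C\sigma(u)$ for all $u,v$.
\end{itemize}
If (iii\/$'$) fails, then the crawler is blind on $\cR$.
\end{theorem}
\begin{proof}
Assume (iii$'$), and let $(G,o)$ be infinite. Take the stationary distribution on states of the finite network $B(o,N)$, multiplied by the number of its vertices. A subsequential limit as $N\to\infty$ is a $Q$-invariant measure on $G$ comparable to~$1$. So the crawler matches $m=\deg/\deg o$, and (ii) follows from Proposition~\ref{p:transfer} as before.

Suppose that (iii$'$) fails, and take a finite network with $\sigma(v)/\sigma(u)$ large. By the Harnack inequality, $u$ and $v$ are far apart. Let
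\[
\Phi_{uv}:=\sum_{\eta\text{ at }W_u}Q_\eta(\text{reach $W_v$ before returning to $W_u$}),
\]
and define $\Phi_{vu}$ symmetrically. Passages from $W_u$ to $W_v$ alternate with passages back, so they have the same rate in equilibrium. Therefore $\sigma(u)\Phi_{uv}\asymp\sigma(v)\Phi_{vu}$, and $\Phi_{uv}/\Phi_{vu}$ is large.

Open a port $z$ at $v$, and two ports $z_1,z_2$ on one edge at $u$. Arrange copies of this network in levels $0,1,2,\dots$, in the shape of the canopy tree. Each copy at level $j\ge1$ has two children at level $j-1$, whose ports $z$ are joined to its $z_1$ and $z_2$. Every copy has a parent, and copies at level~$0$ have no children. Describe a vertex by $(j,\omega,x)$, where $j$ is its level, $\omega\in\{1,2\}^\N$ lists the ports along its ancestry, and $x$ is its place in the copy.

Give descriptions the probability measure proportional to $2^{-j}\deg(x)$ times fair coin tossing on $\omega$. This sends equal mass in the two directions of every edge, so it is reversible for the simple random walk. A function unchanged by the steps is determined by its values at level $0$, where it is a tail function of $\omega$. So the measure is ergodic, and it defines some $\mu\in\cR$.

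The {\em junction} of a copy is the union of its $W_u$ (including $z_1,z_2$) and the sets $W_v$ of its children. Junctions have bounded diameter and are far apart. Start the crawler in a junction, kill it on reaching another one, and decompose at its last visit to the first. The killed Green function is comparable across the states of that junction, as in \eqref{eq:har}. So, above level~$0$, the odds of moving to the junction of the parent rather than to that of a child are comparable to $\Phi_{uv}/\Phi_{vu}$. We may assume that these odds are at least~2. As in Step~2 above, the level of $X_n$ then grows linearly. Since $k(n)=o(n)$, only finitely many vertices of level~$0$ are ever recorded. Now repeat the last paragraph of the proof of Lemma~\ref{l:blind}, with $D$ the set of descriptions $(0,\omega,z)$. The resulting $\mu'$ is a factor of a reversible ergodic chain, so it belongs to $\cR$.
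\end{proof}

\section{Some examples of consistent and blind crawlers}\label{s:ex}
In this section $M\ge4$. We start by showing that on periodic trees the comparison in (iii) forces equality. The proof is a finite version of Liv\v sic's argument on periodic orbits.

\begin{lemma}\label{l:rigid}
Let $T$ be the universal cover of a finite connected graph with all degrees at least~3. Let $Q,Q'$ be transient nearest-neighbour Markov chains on $T$ whose transition probabilities are positive and lifted from that graph. If $g_Q/g_{Q'}$ lies between two positive constants, then $Q=Q'$.
\end{lemma}
\begin{proof}
The hitting probabilities $h_Q(u,v)=g_Q(u,v)/g_Q(v,v)$ are multiplicative along geodesics. So $f:=\log(h_Q/h_{Q'})$, regarded as a function on the directed edges of the finite graph, has sums along non-backtracking paths that are bounded independently of their length. Its sum around any non-backtracking cycle is therefore~$0$. Any directed edge leads to any other by a non-backtracking path. Hence there is a function $\psi$ with $f(e)=\psi(e')-\psi(e)$ whenever $e'$ can follow $e$.

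Since degrees are at least~3, any two edges out of a vertex can follow a common edge. So $\psi(e)$ depends only on the initial vertex of $e$. Thus $h_Q(u,v)=h_{Q'}(u,v)\phi(v)/\phi(u)$ for a positive function $\phi$ on the finite graph. For neighbours $u,v$ put $\rho(u,v)=h_Q(u,v)h_Q(v,u)$, which is then the same for both chains. Conditioning on the first step gives the standard identities
\[
g_Q(u,u)\,Q(u,v)=\frac{h_Q(u,v)}{1-\rho(u,v)},\qquad g_Q(u,u)=1+\sum_{v\sim u}\frac{\rho(u,v)}{1-\rho(u,v)}.
\]
It follows that $Q(u,v)=Q'(u,v)\phi(v)/\phi(u)$. Summing over $v$ shows that $\phi$ is harmonic for $Q'$ on a finite graph, and so is constant.
\end{proof}

\begin{proposition}[memoryless crawlers]\label{p:zero}
Let a crawler of order $0$ be consistent on $\cE$. Then it moves uniformly from every vertex $u$ such that $B(u,R)$ is a tree and all vertices at distance less than $R$ from $u$ have degree at least~3.
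\end{proposition}
\begin{proof}
Take two copies of $B(u,R)$ and join the leaves of one to the leaves of the other by a 2-regular bipartite graph. The universal cover of the result contains $B(u,R)$ as a ball. Apply Theorem~\ref{th:main} and Lemma~\ref{l:rigid} with $Q'=P$.
\end{proof}

The {\em Metropolis--Hastings} walk for the uniform distribution, with rejected steps omitted, is the walk with conductances $\min(1/\deg u,1/\deg v)$. Like any walk given by local positive conductances, it satisfies (iii$'$), and so is consistent on $\cR$. By Proposition~\ref{p:zero} it is blind on $\cE$.

The blind spot can be almost the whole network. In the proof of Lemma~\ref{l:blind} take $n_0$ large, put mark~1 on all blocks with ancestry outside $\bigcup_{n\ge n_0}U_n$, and put mark~0 elsewhere. The Metropolis--Hastings walk ignores marks. So we obtain a stationary ergodic network whose root has mark~1 with probability at least $0.99$, and on which this walk a.s.\ records only finitely many vertices with mark~1.

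Next consider crawlers of order 1 that only adjust the probability of turning back. At a vertex of degree $d\ge2$, such a crawler returns to the previous vertex with probability $\gamma_d+(1-\gamma_d)/d$, and moves to each other neighbour with probability $(1-\gamma_d)/d$. Here $-1/(d-1)<\gamma_d<1$, and negative values discourage backtracking.

\begin{proposition}[backtracking]\label{p:back}
Each of these crawlers is consistent on $\cR$. It is consistent on $\cE$ if and only if $\gamma_2=\gamma_3=\dots=\gamma_M$.
\end{proposition}
\begin{proof}
The uniform measure on directed edges is invariant, which gives (iii$'$).

For the second statement we eliminate the edge variables, as in the Ihara--Bass formula. Put $\gamma_1:=\gamma_2$ and $r_d:=(1+\gamma_d)/(2-2\gamma_d)$, and write $\gamma_v,r_v$ for the values at $d=\deg v$. Start the crawler at a vertex $u$ of a tree-ended network. Its first step is uniform. Let $x(v,w)$ be the expected number of steps from $v$ to $w$. Then
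\[
x(v,w)=(1-\gamma_v)V(v)+\gamma_v\,x(w,v),
\]
where $V(v)=g_Q(u,v)/\deg v$ for $v\ne u$, and $V(u)=\big(g_Q(u,u)-1+(1-\gamma_u)^{-1}\big)/\deg u$. Combining this equation with the one for $x(w,v)$ gives
\[
x(v,w)-x(w,v)=\frac{V(v)-V(w)}{r_v+r_w}.
\]
The left side is a unit flow out of $u$, and $V$ vanishes at infinity by Lemma~\ref{l:tree}. Let $Q'$ be the crawler of order $0$ with conductances $1/(r_v+r_w)$. The function $g_{Q'}(u,v)$ divided by the total conductance at $v$ has the same two properties, so by the maximum principle it equals $V(v)$. Thus $g_Q\asymp g_{Q'}$ on tree-ended networks, and by Lemma~\ref{l:trunc} on all infinite ones.

If all $\gamma_d$ are equal then $Q'=P$, and (iii) holds. Conversely, if $Q$ satisfies (iii) then so does $Q'$, and Proposition~\ref{p:zero} gives $r_3=\dots=r_M$. Finally, take the universal cover of the complete graph on four vertices with one edge subdivided. Watch $Q'$ and $P$ as they move between distinct vertices of degree~3, which changes their Green functions by bounded factors. By Lemma~\ref{l:rigid} the two induced chains coincide. The resistance of a subdivided edge relative to an ordinary one is $1+r_2/r_3$ for the first chain and $2$ for the second. Hence $r_2=r_3$.
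\end{proof}

The {\em node2vec} walk gives weight $\alpha>0$ to the previous vertex, weight~1 to the neighbours it shares with the previous vertex, and weight $\beta>0$ to the remaining neighbours. In the notation of \citet{GL16}, $\alpha=1/p$ and $\beta=1/q$.

\begin{proposition}[node2vec]
The node2vec walk is consistent on $\cR$ if and only if $\beta=1$. It is consistent on $\cE$ if and only if $\alpha=\beta=1$.
\end{proposition}
\begin{proof}
For $\beta=1$ apply Proposition~\ref{p:back} with $\gamma_d=(\alpha-1)/(\alpha+d-1)$.

Let $\beta\ne1$. Take triangles $a_ib_ic_i$ for $1\le i\le n$, attach a leaf to each $b_i$, and join $b_i$ to $a_{i+1}$. On arriving at a vertex of degree $d$ along an edge that lies in $t$ triangles, the total weight of the next moves is $Z(d,t)=\alpha+t+\beta(d-1-t)$. Choose positive numbers $y_v$ such that
\[
y_vZ(\deg v,t)=y_wZ(\deg w,t)
\]
for every edge $vw$, with $t$ the number of triangles on $vw$. This is possible because the only cycles are the triangles, on which $t=1$. The weights are symmetric in the previous and the next vertex, so assigning this common value to both directions of each edge defines an invariant measure. Away from the ends of the chain,
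\[
\frac{y_{a_{i+1}}}{y_{a_i}}=\frac{Z(3,1)Z(4,0)}{Z(4,1)Z(3,0)}.
\]
The numerator and the denominator differ by $\beta(1-\beta)\ne0$. So (iii$'$) fails as $n\to\infty$.
\end{proof}

\section{The walk down a tree}\label{s:down}
On leafless trees, \citet{Ryabko17} also samples along the {\em walk down}, that is, the non-backtracking walk from the root. Some of its transition probabilities vanish, so the criteria do not apply to it, but Lemma~\ref{l:blind} does.

\begin{proposition}
The walk down is blind on the class of stationary ergodic leafless trees. There is such a tree on which the sequence of marks along the walk down is not stationary.
\end{proposition}
\begin{proof}
Let the block be the path with consecutive vertices $a,z,y,b$, all marked $0$, with entrance $z$ and exits $a,b$. Then $T(\omega)$ is a leafless tree. The simple random walk is as likely to reach $y$ from $b$ as to reach $z$ from $a$, and from $y$ it may fail to reach $z$. Hence $p(a)>p(b)$, that is, $p(a)>1/2$.

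The non-backtracking walk leaves the ancestral line with probability $1/2$ at each entrance that it reaches from below. After that it descends by one generation every two or three steps, choosing between $a$ and $b$ by fair coins. So Lemma~\ref{l:blind} applies with $A_1=\{a\}$. Under the distribution $\mu'$ constructed there, the walk meets the mark~1 with positive probability, but a.s.\ only finitely often. By Poincar\'e's recurrence theorem this is impossible for a stationary sequence.
\end{proof}

Thus the remark in \citep[Section~6]{Ryabko17} that the walk down inherits stationarity from the tree needs a further assumption. It is used there for the subclass of simple trees, about which we make no claim.

\section{Discussion}
Stationarity is a weak assumption about a graph, but it places a strong restriction on the way the graph is sampled. It guarantees that what the simple random walk sees is typical. A crawler that systematically prefers other branches reaches places about which the assumption says nothing. Reversibility allows many more crawlers, but not those that a suitable arrangement of the graph can push steadily in one direction.

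Several questions remain. The criteria concern crawlers with {\bf finite memory and positive transition probabilities}. Some restriction is needed, since a walk that explores larger and larger balls around the root is consistent whatever its Green function. We have not determined which non-backtracking rules are consistent on $\cR$. One may also fix the distribution of the graph and ask for a criterion when {\bf only the marks are unknown}. Our counterexamples build the graph to suit the crawler, so they do not answer this. Finally, the estimator of Proposition~\ref{p:transfer} is designed for generality rather than {\bf efficiency}. It would be useful to know when the consistent crawlers of Proposition~\ref{p:back} improve on the simple random walk.

\end{document}
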